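\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{prop}{Property}
\newtheorem{prob}{Problem}
\newtheorem{ass}{Assumption}
\newtheorem{obj}{Objective}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathds{R}}
\newcommand{\zs}{\bm{z}^{\star}}
\newcommand{\us}{\bm{u}^{\star}}
\newcommand{\es}{\bm{\eta}^{\star}}

\allowdisplaybreaks
\begin{document}

\title{A short stability proof for the nonparametric learning regulator of Wang, Guay, Chen, and Braatz}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the global robust output regulation theorem of Wang, Guay, Chen, and Braatz.
The theorem concerns plants of relative degree one whose inverse dynamics are input-to-state stable with a locally quadratic supply rate and whose input gain has a positive lower bound.
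The uncertainties lie in known compact sets, the exosystem is linear with simple imaginary eigenvalues, and the steady-state input is polynomial in the exogenous signal with a known number of modes, all of them excited.
The regulator is left unchanged.
We show that its feedforward error is bounded linearly by the internal model error and the prediction error of the gradient learning law.
The squared parameter error is therefore an adequate storage function, and a single change of supply rate yields a strict Lyapunov function for the closed loop.
Under the same assumptions, the proof also shows that one feedback gain serves all learning rates and that the upper bound on the input gain used in the original proof is unnecessary.
\end{abstract}

\section{Introduction}\label{sec-intro}
An output regulator must generate, from the tracking error alone, the input that keeps this error at zero \cite{francis1976,isidori1990}.
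When the frequencies of the exosystem are unknown, the internal model that generates this input has to be tuned online \cite{nikiforov1998,serrani2001} or made independent of the frequencies.
The generic internal model of \cite{marconi2007} takes the second route and consists of a stable linear filter followed by a nonlinear output mapping.
Explicit mappings for harmonic signals were obtained in \cite{isidori2012,xu2019}, and the online identification of the mapping was studied in \cite{bernard2020}.

Wang, Guay, Chen, and Braatz \cite{wang2023} combined the mapping of \cite{xu2019} with a gradient flow that solves a Hankel system formed from the filter state.
Their main result \cite[Thm.~3]{wang2023} is that this regulator achieves global robust regulation for minimum-phase plants of relative degree one, provided that the steady-state input is polynomial in the exogenous signal and all of its modes are excited.
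The proof has three parts.
The steady state is described through a generalized Sylvester equation and two external theorems on persistent excitation.
The learning law is then expanded about the steady state, which produces a perturbation with seven terms.
This perturbation is handled by a logarithmic integral input-to-state stability (iISS) Lyapunov function, whose decay rate is matched to the feedforward error by a further lemma on bounded comparison functions.
Finally, the supply rate of the inverse dynamics is changed twice.

Subsequent work has widened the class of plants.
The extension to higher relative degree in \cite{wang2024} replaces the excitation theorems by a Vandermonde factorization, while it retains the Sylvester equation, the expansion, and the iISS estimates.
Nonadaptive regulators for second-order plants and for output feedback plants with a constant input gain are analyzed in \cite{lu2025} and \cite{wang2026}, respectively, with repeated changes of supply rate.
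To our knowledge, the closed-loop argument for the regulator of \cite{wang2023} has not been shortened.

This paper proves \cite[Thm.~3]{wang2023} without the expansion, the logarithmic function, the comparison lemma, the Sylvester equation, or the second change of supply rate.
The idea is to leave the learning law in its original form.
A gradient law dissipates the square of its prediction error however far the filter is from its steady state.
One application of the triangle inequality, \eqref{key} below, shows that this prediction error and the filter error together bound the feedforward error.
The closed-loop analysis then amounts to adding four inequalities.
As by-products, the feedback gain does not depend on the learning rate, and the input gain of the plant need not be bounded above.

The other ingredients are known, and all of them are proved here.
The dissipation inequality for a gradient law is a textbook computation \cite[Ch.~4]{ioannou1996}.
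The factorization of the Hankel matrix is the one behind Prony's method, and it was used in the present setting in \cite[Lem.~2]{wang2024}.
The change of supply rate is due to Sontag and Teel \cite{sontag1995}.
The integral change of coordinates in Section~\ref{sec-error} is the classical passage to normal form \cite{isidori1995}; compare the semiglobal analyses in \cite{marconi2007,bernard2020}.
Our contribution is the estimate in Lemma~\ref{lem-learn} and the shorter argument that it permits.

Section~\ref{sec-problem} states the problem and derives the error dynamics.
Section~\ref{sec-main} treats the steady state, the learning law, and the closed loop, in that order.
Section~\ref{sec-conclusion} concludes, and the Appendix contains the change of supply rate.

\textbf{Notation:}
We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, $\col(\cdot)$ for vertical stacking, and $x_{i:j}=\col(x_i,\dots,x_j)$.
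The class $\mathcal{K}_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$.
A function on a closed set is called smooth if it is smooth on a neighborhood of that set.
For a Lyapunov function that is only continuous, a dot denotes the upper right Dini derivative along solutions.

\section{Problem Formulation and Objectives}\label{sec-problem}
\subsection{System model and regulation problem}
The plant and the exosystem are
\begin{equation}\label{plant}
\begin{aligned}
\dot z&=f(z,y,\mu), & \dot v&=S(\sigma)v,\\
\dot y&=g(z,y,\mu)+b(z,y,\mu)u,\quad & e&=y-h(v,w),
\end{aligned}
\end{equation}
with $z\in\R^{n_z}$ and scalar output $y$, input $u$, and error $e$.
The unknown vectors $w$ and $\sigma$ are constant.
The vector $\mu=\col(v,w,\sigma)$ lies in a known compact set $\mathds{U}=\mathds{V}\times\mathds{W}\times\mathds{S}$, where $\mathds{V}$ is forward invariant under the exosystem for each $\sigma\in\mathds{S}$.
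All functions in \eqref{plant} are smooth, and $b\geq b^*>0$ on $\R^{n_z+1}\times\mathds{U}$.

\begin{prob}[Global robust output regulation]\label{problem}
Find a dynamic controller that measures only $e$ such that, for every $\mu(0)\in\mathds{U}$ and all initial states of the plant and the controller, the closed-loop solution is defined and bounded on $[0,\infty)$ and $e(t)\to0$ as $t\to\infty$.
\end{prob}

\subsection{Standing assumptions}
The assumptions and their numbering are those of \cite{wang2023}.

\begin{ass}[Regulator equations]\label{A1}
A smooth function $\zs=\zs(\mu)$ satisfies
$\frac{\partial\zs}{\partial v}S(\sigma)v=f(\zs,h,\mu)$ on $\mathds{U}$.
\end{ass}
The steady-state input is then
\[
\us(\mu)=b(\zs,h,\mu)^{-1}\Big(\frac{\partial h}{\partial v}S(\sigma)v-g(\zs,h,\mu)\Big),
\]
and $\bar z=z-\zs$ obeys
\begin{equation}\label{zbar}
\dot{\bar z}=\bar f(\bar z,e,\mu)\equiv f(\bar z+\zs,e+h,\mu)-f(\zs,h,\mu).
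\end{equation}

\begin{ass}[Minimum phase]\label{A2}
There are a continuous function $V(\bar z)$, a smooth positive definite function $\gamma$, and $\underline\alpha,\overline\alpha,\alpha\in\mathcal{K}_\infty$ with
$\limsup_{\varsigma\to0^+}\alpha^{-1}(\varsigma^2)/\varsigma<\infty$
such that, along \eqref{zbar} and for $\mu\in\mathds{U}$,
\[
\underline\alpha(\|\bar z\|)\leq V(\bar z)\leq\overline\alpha(\|\bar z\|),\qquad
\dot V\leq-\alpha(\|\bar z\|)+\gamma(e).
\]
\end{ass}

\begin{ass}\label{A3}
For each $\sigma\in\mathds{S}$, the spectrum of $S(\sigma)$ is simple and lies on the imaginary axis.
\end{ass}

\begin{ass}\label{A4}
The input $\us$ is polynomial in $v$.
\end{ass}

By Assumption~\ref{A3}, $v(t)$ is quasi-periodic, so its past values are limits of its future values.
Hence $\mu(t)\in\mathds{U}$ for all real $t$.
By Assumption~\ref{A4},
\begin{equation}\label{modes}
\us(\mu(t))=\sum_{j=1}^{n}C_j(\mu(0))\exp(\lambda_jt),\qquad t\in\R,
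\end{equation}
with distinct imaginary exponents $\lambda_j=\lambda_j(\sigma)$.
The unknown parameter $a=\col(a_1,\dots,a_n)$ is defined by
\[
\prod_{j=1}^n(\varsigma-\lambda_j)=\varsigma^n+a_n\varsigma^{n-1}+\dots+a_1\equiv p(\varsigma).
\]

\begin{ass}\label{A5}
None of the coefficients $C_1,\dots,C_n$ vanishes at any point of $\mathds{U}$.
\end{ass}

\begin{rem}
Three conventions relate this setting to \cite{wang2023}.
First, Assumptions~\ref{A1} and \ref{A2} are centered at $y=h$.
They are displayed at $y=0$ in \cite{wang2023}, but its error dynamics and proofs use the form given here, as does \cite{wang2026}.
Second, the order $n$ of the steady-state generator is the number of modes in \eqref{modes}.
This is implicit in \cite[Lem.~2]{wang2023}, because a larger Hankel matrix would be singular.
Third, we do not require $0\in\mathds{V}$, which is compatible with Assumption~\ref{A5} only when the sole mode is a constant.
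\end{rem}

\subsection{Generic internal model and error dynamics}\label{sec-error}
For $x\in\R^r$, let $\Phi(x)$ be the $r\times r$ companion matrix with ones on the superdiagonal and last row $-x^\top$.
Fix a real Hurwitz polynomial $m(\varsigma)=\varsigma^{2n}+m_{2n}\varsigma^{2n-1}+\dots+m_1$.
The internal model is
\begin{equation}\label{IM}
\dot\eta=M\eta+Nu,\qquad\eta\in\R^{2n},
\end{equation}
with $M=\Phi(\col(m_1,\dots,m_{2n}))$ and $N=\col(0,\dots,0,1)$.
Its steady state
\begin{equation}\label{etastar}
\es(\mu)=\int_0^\infty\!\exp(M\tau)N\,\us\big(\exp(-S(\sigma)\tau)v,w,\sigma\big)\,d\tau
\end{equation}
satisfies $\frac{d}{dt}\es=M\es+N\us$ and is continuous on $\mathds{U}$ by dominated convergence.
With $\tilde\eta=\eta-\es$, we have
\begin{equation}\label{errors}
\dot e=\bar g+\bar b\,(u-\us),\qquad
\dot{\tilde\eta}=M\tilde\eta+N(u-\us),
\end{equation}
where
\begin{align*}
\bar b(\bar z,e,\mu)&=b(\bar z+\zs,e+h,\mu),\\
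\bar g(\bar z,e,\mu)&=g(\bar z+\zs,e+h,\mu)+\bar b\,\us-\frac{\partial h}{\partial v}S(\sigma)v.
\end{align*}
To remove $u$ from the second equation in \eqref{errors}, set
\[
\phi(\bar z,e,\mu)=\int_0^e\frac{d\varsigma}{\bar b(\bar z,\varsigma,\mu)},\qquad
\bar\eta=\tilde\eta-N\phi .
\]
The chain rule gives $\dot\phi=u-\us+q$ with
\[
q(\bar z,e,\mu)=\frac{\bar g}{\bar b}+\frac{\partial\phi}{\partial\bar z}\bar f+\frac{\partial\phi}{\partial v}S(\sigma)v,
\]
and therefore
\begin{equation}\label{etabar}
\dot{\bar\eta}=M\bar\eta+\bar p(\bar z,e,\mu),\qquad\bar p=MN\phi-Nq.
\end{equation}
The definition of $\us$ gives $\bar g(0,0,\mu)=0$, and $\phi$ is identically zero on $e=0$.
Thus the smooth functions $\bar g$, $\phi$, and $\bar p$ all vanish at $(\bar z,e)=(0,0)$.
Any such function can be absorbed by the inverse dynamics in the following sense.

\begin{prop}\label{supply}
Let Assumptions~\ref{A1} and \ref{A2} hold, and let $\Delta(\bar z,e,\mu)$ be a smooth vector function with $\Delta(0,0,\mu)=0$ on $\mathds{U}$.
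Then there are a continuous, positive definite, radially unbounded function $W(\bar z)$ and a smooth function $\rho\geq1$ such that, along \eqref{zbar} and for $\mu\in\mathds{U}$,
\begin{equation}\label{dW}
\dot W\leq-\|\Delta(\bar z,e,\mu)\|^2+\rho(e)e^2 .
\end{equation}
\end{prop}
This is the change of supply rate of \cite{sontag1995}, and it is proved in the Appendix.

\subsection{Objectives}
In addition to Problem~\ref{problem}, the theorem in \cite{wang2023} meets the following goal, which is Objective~2 of that paper.

\begin{obj}\label{objective}
Solve Problem~\ref{problem} with a feedforward mapping that is continuous on the whole state space of the controller, and produce an estimate $\hat a(t)$ that converges to $a$.
\end{obj}

\section{A Direct Analysis of the Nonparametric Learning Regulator}\label{sec-main}
\subsection{The explicit mapping in steady state}
Following \cite{xu2019,wang2023}, define the Hankel matrix and the output mapping
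\[
\Theta(\eta)=[\eta_{i+j-1}]_{i,j=1}^n,\qquad
\chi(\eta,\hat a)=\Gamma\,m(\Phi(\hat a))\,\eta_{1:n},
\]
where $\hat a\in\R^n$ and $\Gamma=[1,0,\dots,0]$.
The map $\Theta$ is linear, and $\|\Theta(\eta)\|\leq\sqrt n\,\|\eta\|$ because each row has norm at most $\|\eta\|$.

\begin{lem}\label{lem-steady}
Under Assumptions~\ref{A1} and \ref{A3}--\ref{A5}, for every $\mu\in\mathds{U}$ the matrix $\Theta(\es)$ is nonsingular and
\begin{equation}\label{steady}
\Theta(\es)a+\es_{n+1:2n}=0,\qquad\chi(\es,a)=\us .
\end{equation}
\end{lem}
\begin{proof}
Let $\nu_r(\lambda)=\col(1,\lambda,\dots,\lambda^{r-1})$.
The companion form gives $(\lambda I-M)\nu_{2n}(\lambda)=m(\lambda)N$.
Substituting \eqref{modes} into \eqref{etastar}, we obtain
\[
\es=\sum_{j=1}^nC_j(\lambda_jI-M)^{-1}N=\sum_{j=1}^nB_j\,\nu_{2n}(\lambda_j),
\]
where $B_j=C_j/m(\lambda_j)\neq0$.
Hence $\Theta(\es)=\Lambda\diag(B_1,\dots,B_n)\Lambda^\top$ with the nonsingular Vandermonde matrix $\Lambda=[\nu_n(\lambda_1),\dots,\nu_n(\lambda_n)]$.
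The $i$th entry of $\Theta(\es)a+\es_{n+1:2n}$ is $\sum_jB_j\lambda_j^{i-1}p(\lambda_j)=0$.
Finally, $\Phi(a)\nu_n(\lambda_j)=\lambda_j\nu_n(\lambda_j)$, so $\chi(\es,a)=\sum_jB_jm(\lambda_j)=\us$.
\end{proof}

In particular, $a=-\Theta(\es)^{-1}\es_{n+1:2n}$ is real and continuous on $\mathds{U}$.
By compactness, there are constants $\theta,\delta>0$ such that
\begin{equation}\label{bounds}
\|\Theta(\es)x\|\geq\theta\|x\|,\qquad\|\col(\es,a)\|^2\leq\delta
\end{equation}
for all $x\in\R^n$ and $\mu\in\mathds{U}$.

\subsection{The learning law and the closed loop}
Fix any $\delta$ as in \eqref{bounds} and any smooth function $\Psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.
The regulator of \cite{wang2023} is
\begin{subequations}\label{reg}
\begin{align}
\dot\eta&=M\eta+Nu,\\
\dot{\hat a}&=-k_1\Theta(\eta)^\top\big[\Theta(\eta)\hat a+\eta_{n+1:2n}\big],\label{learn}\\
u&=-k\rho(e)e+\chi_s(\eta,\hat a),
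\end{align}
\end{subequations}
where $\chi_s(\eta,\hat a)=\chi(\eta,\hat a)\Psi(\delta+1-\|\col(\eta,\hat a)\|^2)$.
Denote the parameter error, its truncated norm, and the feedforward error by
\[
\bar a=\hat a-a,\quad s=\min\{1,\|\bar a\|\},\quad\bar\chi=\chi_s(\eta,\hat a)-\us .
\]

\begin{lem}\label{lem-learn}
Under Assumptions~\ref{A1} and \ref{A3}--\ref{A5}, there are constants $c_1,c_2>0$ such that, for every $k_1>0$, every $\mu(0)\in\mathds{U}$, and every continuous signal $\eta$, the solutions of \eqref{learn} satisfy
\begin{equation}\label{da}
\frac{c_1}{k_1}\frac{d}{dt}\|\bar a\|^2\leq-\bar\chi^2-s^2+c_2\|\tilde\eta\|^2 .
\end{equation}
\end{lem}
\begin{proof}
Let $\varepsilon=\Theta(\eta)\bar a$ be the prediction error.
By \eqref{steady}, the bracket in \eqref{learn} equals $\varepsilon+r$, where $r=\Theta(\tilde\eta)a+\tilde\eta_{n+1:2n}$ satisfies $\|r\|\leq(1+\sqrt{n\delta})\|\tilde\eta\|$.
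Thus
\begin{equation}\label{gradient}
\frac{1}{k_1}\frac{d}{dt}\|\bar a\|^2=-2\varepsilon^\top(\varepsilon+r)\leq-\|\varepsilon\|^2+\|r\|^2 .
\end{equation}
Since $\Theta(\es)\bar a=\varepsilon-\Theta(\tilde\eta)\bar a$, \eqref{bounds} gives
$\theta\|\bar a\|\leq\|\varepsilon\|+\sqrt n\,\|\tilde\eta\|\|\bar a\|$.
Division by $\max\{1,\|\bar a\|\}$ yields
\begin{equation}\label{key}
\theta s\leq\|\varepsilon\|+\sqrt n\,\|\tilde\eta\| .
\end{equation}
The function $\chi_s$ is smooth with compact support, so it is bounded and globally Lipschitz.
Also, $\chi_s(\es,a)=\us$ by \eqref{steady} and \eqref{bounds}.
Therefore $|\bar\chi|\leq L(\|\tilde\eta\|+s)$, where $L$ is the larger of the Lipschitz constant and $2\sup|\chi_s|$.
Together with \eqref{key}, this gives
\[
\bar\chi^2+s^2\leq c_1\big(\|\varepsilon\|^2+\|\tilde\eta\|^2\big)
\]
for a constant $c_1$ that depends only on $L$, $\theta$, and $n$.
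Adding this inequality to $c_1$ times \eqref{gradient} proves \eqref{da} with $c_2=c_1[1+(1+\sqrt{n\delta})^2]$.
\end{proof}

The following statement contains \cite[Thm.~3]{wang2023}.

\begin{thm}\label{main}
Let system \eqref{plant} satisfy Assumptions~\ref{A1}--\ref{A5}.
There is a smooth function $\rho\geq1$ such that, for all $k\geq1/(2b^*)$ and all $k_1>0$, the regulator \eqref{reg} solves Problem~\ref{problem} and meets Objective~\ref{objective}.
Moreover, in the coordinates $X=\col(\bar z,e,\bar\eta,\bar a)$, the origin is globally asymptotically stable, uniformly in the initial time and in $\mu(0)\in\mathds{U}$.
\end{thm}
\begin{proof}
Let $P>0$ solve $PM+M^\top P=-(2c_2+2)I$.
We use \eqref{errors} with $u-\us=\bar\chi-k\rho(e)e$, then \eqref{da} with $\tilde\eta=\bar\eta+N\phi$, and then \eqref{etabar}.
Young's inequality gives, in turn,
\begin{align*}
\frac{d}{dt}e^2&\leq\bar\chi^2+e^2+\bar g^2+(\bar be)^2-2k\bar b\rho(e)e^2,\\
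\frac{c_1}{k_1}\frac{d}{dt}\|\bar a\|^2&\leq-\bar\chi^2-s^2+2c_2\|\bar\eta\|^2+2c_2\phi^2,\\
\frac{d}{dt}\bar\eta^\top P\bar\eta&\leq-(2c_2+1)\|\bar\eta\|^2+\|P\bar p\|^2 .
\end{align*}
Take $W$ and $\rho$ from Property~\ref{supply} applied to
\[
\Delta=\col\big(\bar z,\ \sqrt2\,e,\ \bar g,\ \bar be,\ \sqrt{2c_2}\,\phi,\ P\bar p\big).
\]
This function of $(\bar z,e,\mu)$ is smooth, vanishes at $(\bar z,e)=(0,0)$, and involves none of $\rho$, $k$, and $k_1$.
Adding \eqref{dW} to the three inequalities above shows that
\[
U(X)=W(\bar z)+e^2+\frac{c_1}{k_1}\|\bar a\|^2+\bar\eta^\top P\bar\eta
\]
satisfies
\begin{equation}\label{dU}
\dot U\leq-\|\bar z\|^2-e^2-\|\bar\eta\|^2-s^2+(1-2k\bar b)\rho(e)e^2 .
\end{equation}
For $k\geq1/(2b^*)$, it follows that $\dot U\leq-\min\{1,\|X\|^2\}$.
The function $U$ is continuous, positive definite, radially unbounded, and independent of $t$ and $\mu$.
By Lyapunov's direct method, $X$ is defined and bounded on $[0,\infty)$, and the origin is uniformly globally asymptotically stable.
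In particular, $e\to0$ and $\hat a\to a$.
The original states are bounded because $|\phi|\leq|e|/b^*$ and $\zs$, $h$, $\es$, and $a$ are bounded on $\mathds{U}$.
Since $\chi_s$ is smooth on $\R^{3n}$, Objective~\ref{objective} is met as well.
\end{proof}

\begin{rem}
In \cite{wang2023}, the lower bound on $k$ grows with $k_1$, and an upper bound on $b$ is imposed before Lemma~4.
Here $k_1$ appears only as a weight in $U$, and the growth of $b$ is absorbed through the entry $\bar be$ of $\Delta$.
In addition, \cite{wang2023} uses $e/\bar b$ in place of $\phi$.
The two agree when $b$ does not depend on $y$.
Otherwise, $e/\bar b$ leaves a term containing $u$ in the $\bar\eta$-equation, whereas \eqref{etabar} is free of $u$.
\end{rem}

The dynamic gain version \cite[Cor.~2]{wang2023} follows from the same inequality.

\begin{cor}\label{dynamic}
Let Assumptions~\ref{A1}--\ref{A5} hold, take $\rho$ from Theorem~\ref{main}, and let $k_1>0$.
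Replace $k$ in \eqref{reg} by a state $\hat k$ with $\dot{\hat k}=\rho(e)e^2$.
If $b$ is bounded above, as in \cite{wang2023}, or if $\hat k(0)\geq0$, then the closed-loop solution is defined and bounded on $[0,\infty)$, $e\to0$, and $\hat a\to a$.
\end{cor}
\begin{proof}
Since $\hat k$ is nondecreasing, in either case $\hat k\bar b\geq b^*\hat k-c$ along the solution for some constant $c\geq0$.
Put $k_0=(1+2c)/(2b^*)$.
Inequality \eqref{dU} holds with $\hat k$ in place of $k$, so the derivative of $U+b^*(\hat k-k_0)^2$ is at most $-e^2-s^2$.
Hence all states and their derivatives are bounded, and $e^2+s^2$ is integrable and uniformly continuous.
It tends to zero by Barbalat's lemma.
\end{proof}

\section{Conclusion}\label{sec-conclusion}
Under Assumptions~\ref{A1}--\ref{A5}, the closed loop formed with the regulator of \cite{wang2023} has a strict Lyapunov function that consists of three quadratic terms and a rescaling of the given Lyapunov function of the inverse dynamics.
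The step that makes this possible is \eqref{key}, which converts the dissipation of the gradient law into a bound on the feedforward error.
Excitation of all modes enters through the nonsingularity of $\Theta(\es)$, and no claim is made when it fails.

\section{Appendix}
\subsection{Proof of Property~\ref{supply}}
\begin{proof}
Let $R=\max\{\|\bar z\|,|e|\}$.
For $R>0$ in a bounded interval, $\|\Delta\|/R$ is bounded uniformly in $\mu\in\mathds{U}$ by the mean value theorem, and $R^2/\alpha(R)$ is bounded by the limit condition in Assumption~\ref{A2}.
Hence there is a continuous nondecreasing function $\ell\geq1$ such that
\begin{align*}
\|\Delta\|^2&\leq\ell(R)\min\{\alpha(R),R^2\}\\
&\leq\ell(\|\bar z\|)\alpha(\|\bar z\|)+\ell(|e|)e^2 .
\end{align*}
Put $\kappa=\ell\circ\underline\alpha^{-1}$ and $W=2\int_0^{V}\kappa(\varsigma)\,d\varsigma$.
Then $W$ is continuous, $W(0)=0$, and $W\geq2V$.
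Since $\kappa(V)\geq\ell(\|\bar z\|)$,
\[
\dot W+\|\Delta\|^2\leq\kappa(V)\big[2\gamma(e)-\alpha(\|\bar z\|)\big]+\ell(|e|)e^2 .
\]
The bracket can be positive only if $V\leq\beta(e)\equiv\overline\alpha\circ\alpha^{-1}(2\gamma(e))$.
Therefore \eqref{dW} holds whenever
\[
\rho(e)\geq2\kappa(\beta(e))\frac{\gamma(e)}{e^2}+\ell(|e|),\qquad e\neq0 .
\]
As $\gamma$ is smooth and positive definite, $\gamma(0)=\gamma'(0)=0$.
The right-hand side thus extends continuously to $e=0$, and any smooth majorant of it can be taken as $\rho$.
\end{proof}

\end{document}
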